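# Learning the Topology and Behavior of a Symmetric Dynamical System Takes $\tilde\Theta(n^{3/2})$ Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenkrantz et al. (2022) showed that a networked dynamical system with $n$ nodes, $m$ edges and symmetric Boolean local functions can be inferred from $O(\min\{n^2,\ n+m\log n\})$ active queries. We determine the randomized adaptive query complexity of this problem up to polylogarithmic factors. It is $\sqrt{mn}$ for all $m\ge n$, and hence $n^{3/2}$ for unrestricted networks, whether directed or undirected. More precisely, we give an algorithm that knows only $n$ and learns the graph and the local functions exactly from $\tilde O(n+\|d\|_2)$ queries, where $d$ is the degree sequence. For directed graphs, we prove a matching lower bound for every sequence of degree bounds. The results concern the number of queries. The computation between queries takes exponential time.

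## 1. Introduction

Networked dynamical systems are a standard model for social contagion, gene regulation and other multi-agent processes. Each node has a state and updates it by applying a local function to the states in its neighborhood. When neither the network nor the functions are known, one can try to infer them by experiment. An *active query* puts the system in a chosen configuration and observes the next one. Experiments are costly, so the basic question is how many are needed.

Rosenkrantz et al. (2022) posed this question for symmetric local functions. They gave a batch algorithm with $O(n^2)$ queries and an adaptive algorithm with $O(n+m\log n)$ queries, and they proved an $\Omega(n\log n)$ lower bound for the batch mode. They asked for better lower bounds, and for savings when information such as the node degrees is available. In the adaptive mode, their work leaves the worst case anywhere between the counting bound $\Omega(n)$ and $O(n^2)$.

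The gap reflects what distinguishes learning a network from learning one function. Every query is answered by all $n$ nodes, so the issue is how many nodes one query can serve. A symmetric function may respond only when exactly $t$ of its inputs are 1, for one value $t$. A useful query must therefore satisfy many linear equations exactly, and their coefficients are the unknown graph. We determine how far such sharing is possible.

### 1.1. Contributions

**(1) A subquadratic algorithm for all symmetric systems.** We give a randomized adaptive algorithm that uses
$$\tilde O\Big(n+\Big(\sum_v d(v)^2\Big)^{1/2}\Big)$$
queries (Theorem 4.4). It needs no information about the degrees. The $\ell_1$ norm of the degree sequence in the earlier bound is thus replaced by the $\ell_2$ norm. The new bound is at most $\tilde O(n+\sqrt{mn})$, and hence at most $\tilde O(n^{3/2})$. It is $\tilde O(n)$ whenever the maximum degree is at most $\sqrt n$.

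**(2) A matching lower bound.** For $n\le m\le n^2$, every randomized adaptive algorithm needs $\Omega(\sqrt{mn}/\log^3 n)$ queries on some system with at most $m$ edges. For directed graphs, the bound in (1) is optimal for every sequence of degree bounds (Theorem 5.2). To our knowledge, these are the first superlinear adaptive lower bounds published for this problem.

**(3) A dichotomy between steering and prediction.** Suppose that the neighborhoods of some nodes are known on a random half of the inputs. We show that either the known inputs can steer many of these nodes to prescribed input counts at once, or the counts coming from the unknown inputs are nearly determined by those of a random half of the nodes. No assumption on the graph is needed.

### 1.2. Related Work

The closest work is that of Rosenkrantz et al. (2022), whose anchor nodes are the first step of our algorithm. Adiga et al. (2022) infer symmetric functions on a known graph, and our Lemma 2.3 is a local version of their complete query sets. Chistikov et al. (2024) learn networks with majority dynamics by intervention. Qiu et al. (2024) and Chistikov et al. (2026) study inference from random examples. Membership queries for a single threshold function are studied by Hegedüs & Indyk (1997) and Abasi et al. (2014).

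Hitting prescribed targets with subset sums of columns is a problem in discrepancy theory. Local limit theorems address it for random matrices (Hoberg & Rothvoss, 2018; Franks & Saks, 2018; Borst et al., 2022). Our matrices are arbitrary, so we use entropy instead.

Several ingredients are borrowed. Almost-periods (Croot & Sisask, 2010) and the greedy choice of dissociated sets (Tao & Vu, 2006) come from additive combinatorics. The principle that a random sample leaves few surprising items appears in Clarkson (1995) and Cohen et al. (2015). We also use an entropy inequality of Kaimanovich & Vershik (1983), rounding from a vertex of a polytope as in Beck & Fiala (1981), and majority decoding on an expander in the spirit of Sipser & Spielman (1996).

## 2. Preliminaries

### 2.1. Synchronous Dynamical Systems

A **symmetric synchronous dynamical system** (symmetric-SyDS) has a simple graph on nodes $v_1,\dots,v_n$ and a table $g_i:\{0,\dots,d(v_i)+1\}\to\{0,1\}$ for each node. Here $d(v_i)$ is the degree, or the in-degree if the graph is directed.

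Let $A_{ij}=1$ if $j=i$ or $v_j$ is an (in-)neighbor of $v_i$, and let $A_{ij}=0$ otherwise. In a configuration $x\in\{0,1\}^n$, node $v_i$ has **score** $A_ix$. The **successor** of $x$ is $(g_i(A_ix))_{i\le n}$.

We call a node a *row* when it is responding and a *column* when it is an input. For a set $X$ of columns, put $A_i(X)=\sum_{j\in X}A_{ij}$. If $x$ is indexed by a subset of the columns, $A_ix$ is the sum over that subset.

### 2.2. Query Model

A query is a configuration, and the response is its successor. Each query may depend on earlier responses. To **learn** a system is to identify its constant local functions and to output $A_i$ and $g_i$ for every other node. This information is equivalent to the successor map. In an undirected graph, it includes every edge with a non-constant endpoint.

### 2.3. Assumptions, Notation and Terminology

We assume that $n$ exceeds a suitable absolute constant, and we set
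$$\Lambda=\lceil\ln^2n\rceil,\qquad \delta=\Lambda^{-4}.$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\Lambda$, which we do not optimize. An event holds **with overwhelming probability** (w.o.p.) if it fails with probability $n^{-\omega(1)}$, for example $\exp(-\Omega(\Lambda))$. Our analysis involves polynomially many such events and assumes that they all occur. Formally, it is stopped at the first one that fails.

Besides the usual Chernoff and Hoeffding bounds, we use the following form. A sum of independent indicators with mean at most $\mu$ is at least $t$ with probability at most $(3\mu/t)^t$.

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The squared Hellinger distance is
$$h(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2\in[0,2].$$
We apply it to random variables through their laws. It is convex in each argument and obeys the data processing inequality. Moreover, $\sqrt h$ is a metric, total variation distance is at most $\sqrt h$, and $h\le\mathrm{KL}$.

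**Fact 2.1** (Natarajan, 1989). *Let $\mathcal F$ be a subset of a product of $k$ sets of size $q$. Suppose that no projection of $\mathcal F$ onto more than $s$ coordinates contains a product of two-element sets. Then $|\mathcal F|\le(kq^2)^s$.*

**Fact 2.2** (Marton, 1986). *Let $\mu$ be a product distribution on a finite space with $s$ coordinates. Any distribution $\nu$ on that space can be coupled with $\mu$ so that the expected Hamming distance is at most $\sqrt{s\,\mathrm{KL}(\nu\|\mu)/2}$.*

The next lemma is proved in Section A of the supplement.

**Lemma 2.3.** *Let $K$ be a set of columns, let $x\in\{0,1\}^K$, and let $D\ge1$. For any set of rows, there is a list of $\tilde O(D)$ vectors in $\{0,1\}^K$ with the following property. For each of these rows $i$ and each integer $z\in[0,A_i(K)]$ with $|z-A_ix|\le D$, some $x'$ in the list has $A_ix'=z$.*

We call such a list a **$D$-sweep around $x$**. Whenever a list is shown to exist and its required properties involve only known entries of $A$, the learner finds it by exhaustive search.

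## 3. Almost-Periods and Their Role in Inference

Let a set of columns be divided into blocks $X_1,\dots,X_{2N}$, where $N$ is even and blocks may be empty. In the application, the first $N$ blocks are known and the rest are not. For a nonempty set $S$ of rows, let $y_j=(A_i(X_j))_{i\in S}$.

Fix $\theta\in(0,1/2]$, and let the $\xi_j$ be independent Bernoulli($\theta$) variables. For a set $F$ of block indices and $a\in\mathbb Z^S$, put
$$Z_F=\sum_{j\in F}\xi_jy_j,\qquad h_F(a)=h(Z_F,\,Z_F+a).$$
If $h_F(a)$ is small, then $a$ is an *almost-period* of $Z_F$. By data processing, enlarging $F$ cannot increase $h_F(a)$.

To **greedily bin** a list of blocks, start with $r$ empty bins. Take the blocks in order, and put block $j$ in the first bin $F$ that maximizes $h_F(y_j)$. We show that most unknown blocks are then almost-periods of every bin.

**Lemma 3.1.** *Let $N\le n^2$. Assign each column of a fixed set independently and uniformly to one of the $2N$ blocks. W.o.p., the following holds for every $S$, every $1\le r\le N$, and every fraction $\theta\in(0,1/2]$ with denominator at most $n$. If blocks $1,\dots,N/2$, or blocks $N/2+1,\dots,N$, are greedily binned into $r$ bins, then*
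$$\Gamma:=\sum_{j>N}\ \max_{\text{bins }F}h_F(y_j)\le r|S|\Lambda/\theta .$$

**Proof:** Fix $S,r,\theta$ and one of the two lists. Let $k=|S|$. Suppose that block $j$ is put in bin $F$, and let $\beta_j=h_F(y_j)/2\in[0,1]$, evaluated just before the insertion. Let $P_0,P_1,Q$ be the laws of $Z_F$, $Z_F+y_j$ and $Z_F+\xi_jy_j$. The insertion increases $H(Z_F)$ by
$$\theta\,\mathrm{KL}(P_1\|Q)+(1-\theta)\,\mathrm{KL}(P_0\|Q)\ \ge\ \theta\big(h(P_1,Q)+h(P_0,Q)\big)\ \ge\ \theta\beta_j .$$
Each $Z_F$ takes values in $\{0,\dots,n\}^S$. Hence $\sum_j\beta_j\le rk\ln(n+1)/\theta$.

Condition on the multiset $\{y_1,\dots,y_{2N}\}$. Its order is uniformly random, and we reveal the vectors as they are binned. Let $\mu_j$ be the conditional mean of $\beta_j$ given the past. It is an average over at most $2N$ unrevealed vectors, which include $y_{N+1},\dots,y_{2N}$. The function $\max_Fh_F(\cdot)$ never increases during the process. Therefore $\mu_j\ge\Gamma/(4N)$, and $\sum_j\mu_j\ge\Gamma/8$.

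Since $\beta_j\in[0,1]$, the conditional mean of $\exp(-\beta_j)$ is at most $\exp(-\mu_j/2)$. Thus $\exp(\sum_j(\mu_j/2-\beta_j))$ has mean at most 1. Except with probability $\exp(-k\Lambda/32)$, it follows that
$$\Gamma\le16\Big(\sum_j\beta_j+k\Lambda/32\Big)\le rk\Lambda/\theta .$$
Take a union bound over the at most $n^k$ sets of each size $k$ and the polynomially many other choices. ■

**Frames.** A **frame** consists of a set $R$ of rows, blocks $X_1,\dots,X_N$ with union $K$, and numbers $b\le n$, $\kappa$ and $\theta$. Let $K_1$ be the union of the first $N/2$ blocks, and let $K_2=K\setminus K_1$. Put $b_i=A_i(K)$ and $w=\Lambda^3b/N$. We require:

- **(F1)** $|R|\le\kappa$, $\kappa\ge\Lambda$, $0<\theta\le1/2$, and $\Lambda^{50}\kappa/\theta\le N\le64\Lambda b$.
- **(F2)** Every $i\in R$ has $b_i<2b$, $A_i(K_2)\ge b/4$, and $A_i(X_j)\le w$ for all $j\le N$.

Condition (F1) implies
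$$2\Lambda\le w\le\theta b/\kappa. \tag{1}$$

For nonempty $S\subseteq R$, greedily bin the blocks of $K_1$ into $2\Lambda$ **fine bins**. Greedily bin those of $K_2$ into $r=\lfloor\theta N/(\Lambda^6\kappa)\rfloor$ **coarse bins**. Put $\eta=\Lambda^7|S|/(\theta N)$, and define
$$\mathcal P(S)=\{a\in\mathbb Z^S:\ h_F(a)\le\eta\text{ for all fine }F,\ \ h_F(a)\le1/4\text{ for all coarse }F\}.$$
This set depends only on the columns in $K$. When the conclusion of Lemma 3.1 holds, Markov's inequality gives
$$|\{j>N:\ y_j\notin\mathcal P(S)\}|\le2\Lambda^{-5}N+4\Lambda^{-5}N\le\delta N. \tag{2}$$

We say that $\mathcal P(S)$ **shatters** $J\subseteq S$ if its projection onto $J$ contains a set $\prod_{i\in J}\{\alpha_i,\alpha_i+u_i\}$ with $1\le u_i\le2\Lambda$ for all $i$. If no large set is shattered, Fact 2.1 leaves few possibilities for an unknown block near a given prediction. If a large set is shattered, its rows can be steered.

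**Lemma 3.2.** *In a frame, suppose that $\mathcal P(S)$ shatters $J$, where $|J|\ge\Lambda^{-9}|S|$. Let $z_i$, for $i\in J$, be integers with $|z_i-\theta b_i|\le6\theta b/\kappa$. Then there is a list of $\tilde O(w)$ vectors in $\{0,1\}^K$ such that all but at most $\delta|J|$ rows $i\in J$ satisfy $|A_ix-z_i|\le\Lambda$ for some $x$ in the list.*

The proof appears in Section B of the supplement. The coarse bins move the scores over a long range by a convexity argument, which leaves a rounding error. The fine bins cancel that error, because their sum gains little entropy when independent noise is added to its coordinates in $J$.

## 4. A Randomized Adaptive Algorithm

### 4.1. Growing the Known Region from the Anchor Nodes

Give each column an independent uniform **address** of $\lceil4\log_2n\rceil$ bits. With probability at least $1-n^{-2}$ the addresses are distinct, and we order the columns by address. The columns whose addresses begin with a given $s$-bit string form a **cell** of depth $s$. Changing the last of these bits gives the *sibling* cell. By Chernoff bounds, w.o.p. every row $i$ and every cell $K$ of depth $s\ge1$, with sibling $U$, satisfy
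$$A_i(K)\le2^{1-s}(d(v_i)+1)+\Lambda,\qquad A_i(U)\le2A_i(K)+\Lambda. \tag{3}$$

Following Rosenkrantz et al. (2022), ask the $n+1$ queries that set a prefix of the order to 1. Each row passes through all its scores, so the constant functions are identified. For any other row, let $t_i$ be the least $t$ with $g_i(t)\ne g_i(0)$. Its **anchor** is the column at which its response first changes. This column is the $t_i$-th 1 in row $i$. The learner does not yet know $t_i$.

Each non-constant row is now known on the deepest cell containing its anchor, since that cell is a single column. We extend this knowledge one depth at a time.

Fix a cell $K$, its sibling $U$, and a power of two $b$. Consider the rows whose anchors lie in $K$ and for which $b\le b_i:=A_i(K)<2b$. Let $M\ge1$ be their number. They are known on $K$, and we will learn them on $U$ with $\tilde O(b\sqrt M)$ queries.

For $x\in\{0,1\}^K$ and $X\subseteq U$, define a query $Q(x,X)$ as follows. Put $x$ on $K$, 1 on the columns before $K$, and 0 on those after $K$. Then flip the columns of $X$.

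Let $\sigma=1$ if $U$ follows $K$, and $\sigma=-1$ otherwise. Let $\tau_i\in[1,b_i]$ be the known number of 1's of row $i$ in $K$ up to and including its anchor. The score of row $i$ in $Q(x,X)$ is
$$t_i+A_ix-(\tau_i-\sigma A_i(X)).$$
We call $\tau_i-\sigma A_i(X)$ the **critical value** of $(i,X)$. The definition of $t_i$ gives the following.

**Observation 4.1.** *Suppose that $Q(x,X)$ is asked for every $x$ in a list, and that $A_ix$ equals the critical value for one of them. Then the critical value is the least $A_ix$ in the list for which the response of $v_i$ differs from $g_i(0)$. Hence $A_i(X)$ is determined.* ■

In this case we say that $(i,X)$ has been **read**.

An **$N$-partition** assigns the columns of $K$ to $X_1,\dots,X_N$ and those of $U$ to $X_{N+1},\dots,X_{2N}$, independently and uniformly. Given $K\cup U$, the $s$-th address bit and this assignment together place each column in a uniformly random one of the $2N$ blocks.

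We imagine that $n$ such partitions are drawn at the outset for every cell and every power of two $2\le N\le n^2$. Each step of the algorithm takes unused ones. W.o.p., the conclusion of Lemma 3.1 holds for all of them. That conclusion covers every $S$, $r$ and $\theta$, so these may be chosen after seeing the addresses.

Finally, put
$$\kappa=\Lambda\lceil\sqrt M\rceil,\qquad T_i=\min\{\tau_i,\ b_i-\tau_i\}.$$
Let $e_0$ be the least power of two that is at least $2\Lambda b$. By (3), $A_i(U)\le e_0$. A row is **shallow** if $T_i\le\Lambda^{50}\kappa$, and **deep** otherwise.

### 4.2. Learning the Shallow Rows

Suppose that $A_i(X)\in\{0,1\}$. If $\sigma=1$, a query with $A_ix=\tau_i-1$ distinguishes the two cases. If $\sigma=-1$, a query with $A_ix=\tau_i$ does so. The $(\Lambda^{50}\kappa+1)$-sweeps around the all-0 and all-1 vectors contain such an $x$ for every shallow row.

Take $\Lambda$ fresh $N$-partitions with $N=16e_0$. Ask both sweeps with each block $X\subseteq U$. Fix a row $i$ and a column $j\in U$. In each partition, with probability at least $15/16$, the block of $j$ contains no other 1 of row $i$, and then we obtain $A_{ij}$. A majority vote is therefore correct w.o.p. This uses $\tilde O(b\sqrt M)$ queries.

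### 4.3. Estimating Block Sums for the Deep Rows

Split the deep rows into $O(\log n)$ **classes**, according to the power of two $T$ with $T\le T_i<2T$ and according to whether $T_i=\tau_i$. We treat one class at a time. Note that $\Lambda^{50}\kappa/2<T<b$.

If $T_i\ne\tau_i$ in the class, we describe queries by the complement of $x$. This replaces a critical value $z$ by $b_i-z$. In either case, the critical value of $(i,X)$ is now $T_i\pm A_i(X)$, with a known sign. If $A_i(X)\le T$, this value lies in $[0,b_i]$ and is at most $3T$. A $3T$-sweep around the all-0 vector then reads $(i,X)$. We call this a **direct reading** of $X$. It costs $\tilde O(T)$ queries for the whole class.

The ratios $T_i/b_i$ lie in $(T/2b,\,2T/b)$ and are at most $1/2$. Cut this range into at most $2\kappa$ intervals of length at most $T/(b\kappa)$. Split the rows of each interval into as few **groups** of at most $\kappa$ rows as possible. There are at most $2\kappa+M/\kappa\le3\kappa$ groups. For each group, let $\theta$ be one of its ratios. Its rows satisfy
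$$|T_i-\theta b_i|\le2T/\kappa\le4\theta b/\kappa. \tag{4}$$

Let $e_*$ be the least power of two that is at least $\Lambda^{50}\kappa b/T$. Then $e_*\le2b\le e_0$.

Let $e\in[e_*,e_0]$ be a power of two, and let $R$ be a subset of a group. Suppose that each $i\in R$ has an estimate $\hat A_i\in\{0,1\}^U$ with at most $e$ wrong entries. Take a fresh $N$-partition with $N=16e$. Condition (F1) holds. By Chernoff bounds, w.o.p. (F2) holds as well, and
$$A_i(X_j)\le w,\qquad|A_i(X_j)-\hat A_i(X_j)|\le\Lambda\qquad(i\in R,\ j>N). \tag{5}$$

By (1), $w\le T$, so all critical values lie in $[0,b_i]$. By (1), (4) and (5), the *predicted* critical values $T_i\pm\hat A_i(X_j)$ are within $6\theta b/\kappa$ of $\theta b_i$. They are therefore valid targets in Lemma 3.2.

Let $\mathcal B_j$ be the box of vectors in $\mathbb Z^R$ that are within $\Lambda$ of $(\hat A_i(X_j))_{i\in R}$ in every coordinate. Figure 1 estimates the vectors $y_j=(A_i(X_j))_{i\in R}\in\mathcal B_j$ for $j>N$.

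> 1. Set $S=R$.
> 2. While $|S|>\Lambda^9$:
>    - **(a)** If $\mathcal P(S)$ shatters some $J$ with $|J|\ge\Lambda^{-9}|S|$, do the following for each $j>N$. Apply Lemma 3.2 to the predicted critical values. Ask $Q(x,X_j)$ for all $x$ in a $2\Lambda$-sweep around each vector of the resulting list. Afterwards, remove $J$ from $S$.
>    - **(b)** Otherwise, **mark** the set $S$. Pair its rows, discarding one if $|S|$ is odd. Keep one random row from each pair as the new $S$.
> 3. For each remaining $i\in S$ and each $j>N$, read $(i,X_j)$ by trying all feasible values of $A_ix$ within $\Lambda$ of the predicted critical value.
> 4. For each $j>N$, output any $\tilde y_j\in\mathcal B_j$ that agrees with all values read and whose restriction to every marked set $S$ lies in $\mathcal P(S)$. If there is none, output an arbitrary vector.

*Figure 1.* Description of Procedure ESTIMATE.

**Lemma 4.2.** *ESTIMATE uses $\tilde O(b)$ queries. W.o.p., at most a $\Lambda^{-3}$ fraction of its $N|R|$ output entries are wrong.*

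**Proof:** Step 2(a) shrinks $S$ by a factor of at most $1-\Lambda^{-9}$, so it runs $\tilde O(1)$ times. Each run costs $N\cdot\tilde O(w)=\tilde O(b)$ queries. By (5) and Observation 4.1, it reads $(i,X_j)$ for every row covered by Lemma 3.2, and the learner knows which rows these are. Step 3 costs $\tilde O(N)=\tilde O(b)$ queries.

There are at most $\log_2n$ marked sets. By (2), for all but $\delta N\log_2n$ indices $j$, the true vector $y_j$ meets the conditions of Step 4. For these indices the output meets them too. Fix such an index.

Consider a marked set $S$ of size $k>\Lambda^9$, and let $S'$ be the rows kept. By Fact 2.1, the number of points of $\mathcal P(S)$ in the projection of any one box $\mathcal B_j$ is at most
$$\big(k(2\Lambda+1)^2\big)^{\Lambda^{-9}k}\le\exp(\delta^2k).$$
For one such point, let $D\subseteq S$ be the rows where it differs from $y_j$. The mean of $|D\cap S'|$ is at least $(|D|-1)/2$. By Hoeffding's inequality, it falls more than $\delta k$ below its mean with probability at most $\exp(-4\delta^2k)$. Since $\delta^2k\ge\Lambda$, w.o.p. all these points, for all boxes, satisfy
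$$|D|\le2|D\cap S'|+3\delta k.$$

Let $\varepsilon_l$ be the number of errors of $\tilde y_j$ in the set that is current just after the $l$-th halving, where $l=0$ refers to $R$. That set has at most $2^{-l}|R|$ rows. The rows removed by Step 2(a) before the next halving contain at most $\delta2^{-l}|R|$ errors. The rows of Step 3 contain none. Hence
$$\varepsilon_l\le2\varepsilon_{l+1}+4\delta2^{-l}|R|,$$
with $\varepsilon_{l+1}=0$ if there is no further halving. It follows that $\varepsilon_0\le4\delta(1+\log_2n)|R|$. The overall fraction of errors is $O(\delta\log n)\le\Lambda^{-3}$. ■

### 4.4. From Block Sums to Edges

A **pass** starts with all unlearned rows of the class *active* and with $\hat A_i=0$. It runs through the levels $e=e_0,e_0/2,\dots,e_*$. The invariant is that at the start of level $e$, every active row has at most $e$ wrong entries.

A level takes $\Lambda$ fresh $N$-partitions with $N=16e$. Together they have $\Lambda N$ blocks in $U$. If $e>e_*$, the level has three steps.

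1. Run ESTIMATE for each partition on the active rows of each group.
2. Choose $\Lambda$ of the $\Lambda N$ blocks independently and uniformly, and read them directly. Deactivate every row for which one of these blocks was estimated wrongly.
3. Consider an active row $i$ and a column $j\in U$. Each of the $\Lambda$ blocks $X$ containing $j$ casts a vote, equal to the estimate of $A_i(X)$ minus $\hat A_i(X\setminus\{j\})$. The new $\hat A_{ij}$ is 1 if and only if more than half of the votes equal 1.

At level $e_*$, read all $\Lambda N$ blocks directly and perform only Step 3. The rows still active are then declared learned. We run $\Lambda$ passes.

**Proposition 4.3.** *W.o.p., all $M$ rows are learned on $U$ with $\tilde O(b\sqrt M)$ queries.*

**Proof:** The shallow rows were handled in Section 4.2. For a class of deep rows, a level $e>e_*$ costs $\tilde O(\kappa b+T)=\tilde O(\kappa b)$ queries. The last level costs $\tilde O(e_*T)=\tilde O(\kappa b)$. The numbers of classes, passes and levels are polylogarithmic, which proves the query bound.

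A vote for $(i,j)$ is correct if its estimate is correct and its block contains no other wrong entry of $\hat A_i$. The second condition fails with probability at most $1/16$ in each partition. W.o.p., it fails fewer than $\Lambda/4$ times. So the new $\hat A_{ij}$ can be wrong only if at least $\Lambda/4$ of the blocks containing $j$ were estimated wrongly for row $i$. In particular, the last level leaves no errors.

To prove the invariant, let $c=2^{-200}$. A row with more than $c\Lambda N$ wrong estimates survives Step 2 with probability at most $(1-c)^\Lambda$. Hence w.o.p. no such row survives.

Now fix any set $\Omega$ of at most $c\Lambda N$ of the $\Lambda N$ block positions. Each column independently lands in $\Omega$ at least $\Lambda/4$ times with probability at most $(12c)^{\Lambda/4}\le2^{-40\Lambda}$. The probability that some $\Omega$ has $e/2$ such columns is therefore at most
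$$2^{\Lambda N}(n2^{-40\Lambda})^{e/2}=(n2^{-8\Lambda})^{e/2}.$$
Take $\Omega$ to be the wrongly estimated blocks of a surviving row. W.o.p., that row ends the level with fewer than $e/2$ errors.

By Lemma 4.2, Step 2 deactivates an expected fraction at most $\Lambda\cdot\Lambda^{-3}$ of the active rows. A pass has $O(\log n)$ levels, so it leaves an expected fraction at most $1/2$ of its rows unlearned. After $\Lambda$ passes, a row remains with probability at most $n2^{-\Lambda}$. ■

The complete algorithm applies Proposition 4.3 to every cell and every $b$, from the deepest cells up to depth 1. All non-constant rows are then known in full. An $n$-sweep around the all-0 configuration reveals their tables.

**Theorem 4.4.** *There is a randomized adaptive algorithm that is given only $n$ and has the following guarantee. For every symmetric-SyDS on a directed or undirected graph, with probability at least $1-1/n$ it learns the system using*
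$$\tilde O(n+\|d\|_2)$$
*queries, where $\|d\|_2^2=\sum_vd(v)^2$. If there are $m$ edges, this is $\tilde O(n+\sqrt{mn})$.*

**Proof:** Correctness follows from Proposition 4.3 by induction on the depth. Let $R_K$ be the set of rows whose anchors lie in a cell $K$ of depth $s$. Summing over the $O(\log n)$ values of $b$ and using (3), the cost of $K$ is
$$\tilde O\Big(\Big(\sum_{i\in R_K}A_i(K)^2\Big)^{1/2}\Big)=\tilde O\big(2^{-s}\|d\|_2+|R_K|\big).$$
There are $2^s$ cells of depth $s$, and their sets $R_K$ are disjoint. So each of the $O(\log n)$ depths costs $\tilde O(\|d\|_2+n)$. Finding the anchors and the tables costs $\tilde O(n)$. Finally, $\|d\|_2^2\le2mn$. ■

## 5. A Lower Bound for Adaptive Mode

The **cost** of a randomized algorithm on a system is the least $q$ such that, with probability at least $2/3$, it halts with the correct answer within $q$ queries.

In our hard instances, $M$ nodes each respond at a single score of order $\sqrt M$. A query with many 1's overshoots almost all these scores. The queries with few 1's are too few in number for any of them to meet many scores exactly.

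**Lemma 5.1.** *Let $D\ge100$, $1\le M\le D^2$ and $M+D\le n$. Fix disjoint sets of $M$ sensor nodes and $D$ source nodes. Every algorithm has cost $\Omega(D\sqrt M/\log^3n)$ on some symmetric-SyDS whose edges all join sources to sensors. The edges may be undirected, or directed toward the sensors.*

**Proof:** Let $T=\lceil\sqrt M/8\rceil\le D/4$. Include each source–sensor edge independently with probability $1/2$. For each sensor $i$, choose $t_i$ independently and uniformly from $\{1,\dots,T\}$. Let its function be 1 exactly at score $t_i$. All other functions are constant 0.

An assignment $x$ to the sources *hits* sensor $i$ if $A_ix\in\{t_i-1,t_i\}$. Whatever its own state, a sensor can respond with 1 only if it is hit. For fixed $x$, different sensors are hit independently. Put
$$s_0=4T+\lceil16\ln n\rceil,\qquad L=\lceil96\sqrt M\rceil+2s_0\lceil\log_2(n+1)\rceil=O(\sqrt M\log^2n).$$

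First suppose that $x$ has at most $s_0$ ones. The expected number of hits is at most $2M/T\le16\sqrt M$. So there are at least $L$ hits with probability at most $2^{-L}$. The number of such assignments is at most $(n+1)^{s_0}$.

Now suppose that $x$ has $s>s_0$ ones. A hit requires $A_ix\le s/4$, which has probability at most $\exp(-s/8)$. So there are at least $L$ hits with probability at most
$$(n\exp(-s/8))^L\le\exp(-sL/16)\le n^{-2s}.$$
The number of such assignments is at most $n^s$.

Thus, with probability $1-o(1)$, no assignment hits $L$ sensors. Also, every sensor has at least $D/4\ge T$ source neighbors, except with probability at most $D^2\exp(-D/8)<1/4$. Let $\mathcal H$ be the family of systems with both properties. Then $|\mathcal H|\ge2^{MD-1}$. Every sensor in these systems is non-constant, so different members of $\mathcal H$ require different outputs.

Suppose that an algorithm has cost at most $q$ on all of $\mathcal H$. For some fixing of its random bits, it is correct within $q$ queries on two thirds of $\mathcal H$. Every response from a member of $\mathcal H$ has fewer than $L$ ones, so a query has at most $(n+1)^L$ possible responses. Therefore
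$$(n+1)^{Lq}\ge\tfrac23\,2^{MD-1},$$
and $q=\Omega(MD/(L\log n))$. ■

**Theorem 5.2.** *Consider any randomized adaptive algorithm.*

*(i) For $n\le m\le n^2$, it has cost $\Omega(\sqrt{mn}/\log^3n)$ on some symmetric-SyDS with at most $m$ edges. This holds for both directed and undirected graphs.*

*(ii) Suppose that it learns every directed symmetric-SyDS on $n$ nodes with probability at least $2/3$. Then, for all integers $n>d_1\ge\dots\ge d_n\ge0$, it has cost $\tilde\Omega\big(n+(\sum_id_i^2)^{1/2}\big)$ on some directed system with $d(v_i)\le d_i$ for all $i$.*

**Proof:** For (i), apply Lemma 5.1 with $D=\lfloor n/2\rfloor$ and $M=\min\{\lfloor m/n\rfloor,D\}$.

For (ii), let $q$ be the cost on the edgeless system whose functions are all constant 0. Compare it with the system in which $v_1$ has all other nodes as in-neighbors and responds with 1 only at score $t$. Choose $t$ uniformly from $\{0,\dots,n\}$. The two systems answer identically unless a query has exactly $t$ ones. So the algorithm errs on the second with probability at least $2/3-q/(n+1)$. This gives $q\ge(n+1)/3$.

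Choose $k$ to maximize $kd_k^2$. Then $\sum_id_i^2\le kd_k^2(1+\ln n)$. If $d_k<\max\{\sqrt k,100\}$, then $d_k\sqrt k=O(n)$, and the bound just proved suffices. Otherwise, apply Lemma 5.1 with
$$M=\min\{k,\lfloor n/2\rfloor\},\qquad D=\min\{d_k,\lfloor n/2\rfloor\},$$
taking $v_1,\dots,v_M$ as the sensors. The degree bounds are respected, and the cost is $\tilde\Omega(d_k\sqrt k)$. ■

Lemma 5.1 holds even if the algorithm is told the family $\mathcal H$. So when $\|d\|_2\ge n\ln n$, knowing the degree bounds in advance saves at most polylogarithmic factors.

## 6. Summary and Future Work

We showed that the randomized adaptive query complexity of learning a symmetric-SyDS with at most $m$ edges is $\tilde\Theta(\sqrt{mn})$ for $n\le m\le n^2$. In particular, it is $\tilde\Theta(n^{3/2})$ without a restriction on the graph. For directed graphs, it is governed by the Euclidean norm of the degree sequence.

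Three questions remain. First, our algorithm uses exhaustive search and has large polylogarithmic factors, and we do not know whether a polynomial-time learner can attain the same bound. Second, we do not know whether randomization is necessary. Third, for undirected graphs our bounds match in terms of $n$ and $m$, but the optimal dependence on the full degree sequence is open.

# Technical Supplement

## A. Proof of Lemma 2.3

Include $x$ in the list. By complementation, it suffices to handle the values $z=A_ix+l$ with $1\le l\le D$. Let $c\ge l$ be the number of columns $j\in K$ with $A_{ij}=1$ and $x_j=0$. Let $p$ be the power of two with $p\le c<2p$.

Switch each 0 of $x$ to 1 at an independent exponential time of rate 1. Record the vector at the first $\lceil2D(1+\ln n)\rceil$ positive multiples of $1/p$. The value of row $i$ reaches $z$ at a time whose mean is
$$\sum_{s=0}^{l-1}\frac1{c-s}\le\frac{l(1+\ln c)}c\le\frac{D(1+\ln n)}p .$$
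With probability at least $1/2$, this happens by the last recording. Independently, the value then stays at $z$ for longer than $1/p$ with probability at least $\exp(-c/p)\ge\exp(-2)$. So $z$ is recorded with constant probability.

Repeat the experiment $\Lambda$ times for every power of two $p\le n$. By a union bound over the $O(n^2)$ pairs $(i,z)$, some outcome records them all. The list has $\tilde O(D)$ vectors. ■

## B. Proof of Lemma 3.2

All row-indexed vectors in this section are restricted to $J$. This does not increase Hellinger distances. Let $\mathcal Y=\prod_{i\in J}\{\alpha_i,\alpha_i+u_i\}$ witness the shattering. Put
$$\rho=\Lambda^{-20}\sqrt{\theta N},\qquad \ell=\lfloor\Lambda^{-28}\theta N\rfloor,\qquad \Xi=6\theta b/\kappa+\Lambda^3w\sqrt{\theta N}.$$
Condition (F1) gives
$$\sqrt{\kappa\Lambda}\le\rho/2,\qquad(\rho+1)/\sqrt\ell\le\Lambda^{-5},\qquad\Xi\le\theta b/16,\qquad n^{-2}\le\eta\le1/4. \tag{6}$$

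### B.1. Steering with the Coarse Bins

**Claim B.1.** *Let $J'\subseteq J$, and suppose that $|q_i-\theta A_i(K_2)|\le\Xi$ for all $i\in J'$. There is a list of $\tilde O(w)$ vectors in $\{0,1\}^{K_2}$ such that each $i\in J'$ has $|A_ix-q_i|\le\rho$ for some $x$ in the list.*

**Proof:** Let $a\in\mathcal Y$, and let $F$ be a coarse bin. The total variation distance between $Z_F$ and $Z_F+a$ is at most $1/2$. So two Bernoulli($\theta$) vectors $\xi,\xi'$ can be coupled to satisfy
$$\sum_{j\in F}(\xi'_j-\xi_j)y_j=a$$
with probability at least $1/2$. Conditioned on this event, each $\xi_j$ and $\xi'_j$ has mean in $[0,2\theta]$. Hence $a$ is a combination of the $y_j$, $j\in F$, with coefficients in $[-2\theta,2\theta]$.

Summing over the $r$ disjoint coarse bins shows that the symmetric convex set
$$\mathcal Z=\{(A_i\zeta)_{i\in J}:\ \zeta\in[-\theta/4,\theta/4]^{K_2}\}$$
contains $ra/8$. It therefore contains $r(a-a')/16$ for all $a,a'\in\mathcal Y$. These differences include the vectors $(\pm ru_i/16)_{i\in J}$ for every choice of signs. Thus $\mathcal Z\supseteq[-r/16,r/16]^J$.

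Let $\rho'=r/16+\rho/2$. By (F2) and (6), each ratio $q_i/A_i(K_2)$ is within $4\Xi/b\le\theta/4$ of $\theta$. Choose $O(1+\Xi/\rho')$ points $\gamma$ in this range so that every ratio is within $\rho'/(2b)$ of one of them. Assign each row to such a point. The number of points is $\tilde O(w)$, because
$$\frac{\theta b/\kappa}{r}=O(\Lambda^3w),\qquad\frac{w\sqrt{\theta N}}{\rho}=\Lambda^{20}w .$$

The rows assigned to $\gamma$ satisfy $|\gamma A_i(K_2)-q_i|\le\rho'$. By the inclusion above, we can choose $\zeta\in[-\theta/4,\theta/4]^{K_2}$ so that $x^*=\gamma\mathbf 1+\zeta$ satisfies $|A_ix^*-q_i|\le\rho/2$ for all of them. The entries of $x^*$ lie in $[\theta/2,3\theta/2]\subseteq[0,1]$.

The polytope $\{x\in[0,1]^{K_2}:A_ix=A_ix^*\text{ for all }i\in J\}$ has a vertex with at most $|J|\le\kappa$ fractional coordinates. Round these independently, preserving their means. By Hoeffding's inequality and a union bound, some outcome changes each $A_ix$, $i\in J$, by at most $\sqrt{\kappa\Lambda}\le\rho/2$. Include one such outcome for each $\gamma$. ■

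### B.2. Smoothness of the Fine Bins

**Claim B.2.** *Let $Z$ be the sum of $Z_F$ over $\Lambda$ of the fine bins. Let $Y$ be uniform on $\mathcal Y$ and independent of $Z$. Then $I(Y;Z+Y)\le\Lambda^2\eta$.*

**Proof:** Let $P_a$ be the law of $Z+a$, and let $Q=(1-\eta)P_0+\eta\,\mathbb E_YP_Y$. Since $I(Y;Z+Y)\le\mathbb E_Y\mathrm{KL}(P_Y\|Q)$, it suffices to bound $\mathrm{KL}(P_a\|Q)$ for each $a\in\mathcal Y$. Data processing gives $h(P_a,P_0)\le\eta$. Convexity then gives $h(P_a,Q)\le3\eta$.

Independently for each of the $\Lambda$ bins, couple $Z_F$ with a copy $Z'_F$ so that $Z'_F=Z_F+a$ with probability at least $1/2$. If this succeeds for $F$, then $Z+a$ equals $Z-Z_F+Z'_F$, a variable whose law is $P_0$. So every set $\Omega$ satisfies
$$P_a(\Omega)\le\Lambda P_0(\Omega)+2^{-\Lambda}.$$
Take $\Omega=\{z:P_a(z)>4\Lambda Q(z)\}$. Since $P_0\le2Q$, we have $\Lambda P_0(\Omega)\le P_a(\Omega)/2$. Hence $P_a(\Omega)\le2^{1-\Lambda}$.

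Write $\mathrm{KL}(P_a\|Q)=\sum_zQ(z)\varphi(P_a(z)/Q(z))$, where $\varphi(t)=t\ln t-t+1$. For $t\le4\Lambda$,
$$\varphi(t)\le(t-1)^2\le9\Lambda(\sqrt t-1)^2 .$$
On $\Omega$, use $\varphi(t)\le t\ln t$ and $P_a/Q\le2^n/\eta$. Together with (6), this yields
$$\mathrm{KL}(P_a\|Q)\le27\Lambda\eta+2^{1-\Lambda}\big(n+\ln(1/\eta)\big)\le\Lambda^2\eta.\qquad■$$

Let $\mu$ be the law of a vector $V\in\mathbb Z^J$ with independent Binomial$(\ell,1/2)$ coordinates. Write $uV=(u_iV_i)_{i\in J}$, and let $W=Z+uV$ with $V$ independent of $Z$.

Up to a constant vector, $uV$ is a sum $Y_1+\dots+Y_\ell$ of independent copies of $Y$. Telescoping and data processing, as in Kaimanovich & Vershik (1983), give
$$I(V;W)=H(W)-H(Z)=\sum_{l=1}^{\ell}I(Y_l;\,Z+Y_1+\dots+Y_l)\le\ell\Lambda^2\eta\le\Lambda^{-10}|J| .$$

Let $f(z)$ be the Hamming distance from $z$ to the support of $Z$. We have $f(W-uV)=0$. For each value of $W$, apply Fact 2.2 to $\mu$ and the conditional law of $V$. The relative entropies average to $I(V;W)$, so Jensen's inequality gives
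$$\mathbb E\,f(W-uV')\le\Lambda^{-5}|J|\quad\text{whenever }V'\text{ has law }\mu\text{ and is independent of }W. \tag{7}$$

### B.3. Combining the Two Kinds of Bins

Split the $2\Lambda$ fine bins into two sets of $\Lambda$ bins, with sums $Z^1$ and $Z^2$. Draw $W^1$ and $W^2$ independently as above, and put
$$q_i=z_i-(W^1_i+W^2_i-u_i\ell).$$
The mean of $q_i$ is $z_i-\theta A_i(K_1)$, which is within $6\theta b/\kappa$ of $\theta A_i(K_2)$. Its variance is at most $\theta Nw^2/2+u_i^2\ell/2\le\theta Nw^2$, by (F2) and (1).

Let $J'$ be the set of rows with $|q_i-\theta A_i(K_2)|\le\Xi$. By Chebyshev's inequality, each row lies in $J'$ with probability at least $1-\Lambda^{-6}$.

Apply Claim B.1. For $i\in J'$, let $x^{(i)}$ be a vector of the list for which $o_i=A_ix^{(i)}-q_i$ satisfies $|o_i|\le\rho$. Let $k_i$ be an integer nearest to $o_i/u_i$. For $i\notin J'$, let $k_i=0$.

The Binomial$(\ell,1/2)$ law is unimodal, and its largest atom is at most $1/\sqrt\ell$. Its total variation distance from its shift by $k_i$ is therefore at most $|k_i|/\sqrt\ell\le\Lambda^{-5}$. The law is also symmetric about $\ell/2$. So, given $W^1$ and $W^2$, we can draw two Binomial$(\ell,1/2)$ variables $\tilde V^1_i,\tilde V^2_i$ such that
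$$\tilde V^1_i+\tilde V^2_i=\ell+k_i \tag{8}$$
with probability at least $1-\Lambda^{-5}$. Do this independently for different rows. Conditioned on $(W^1,W^2)$, each of the vectors $\tilde V^1$ and $\tilde V^2$ has law $\mu$. Hence (7) applies to each of them.

For $c=1,2$, let $p^c$ be a point in the support of $Z^c$ nearest to $W^c-u\tilde V^c$ in Hamming distance. The two sets of bins use disjoint columns. So some $x'\in\{0,1\}^{K_1}$ has $A_ix'=p^1_i+p^2_i$ for all $i\in J$.

Call a row $i$ *good* if $i\in J'$, equation (8) holds, and $p^c_i=W^c_i-u_i\tilde V^c_i$ for both values of $c$. The expected number of rows that are not good is at most $(\Lambda^{-6}+3\Lambda^{-5})|J|\le\delta|J|$. Fix an outcome with at most $\delta|J|$ such rows. For every good row,
$$A_ix'+A_ix^{(i)}=W^1_i+W^2_i-u_i(\ell+k_i)+q_i+o_i=z_i+(o_i-u_ik_i),$$
and $|o_i-u_ik_i|\le u_i/2\le\Lambda$. The required list consists of $x'$ joined to each vector of the list from Claim B.1. ■
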